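# Sharp Step-Size Limit and Worst-Case Chattering of Discrete-Time Sign Primal-Dual Gradient Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies supply-demand coordination carried out in rounds. Each amount moves by a fixed increment $\delta$ according to a buyer's "more or less" answer, and the supplier updates prices with step $h$ and delay $\tau$. We consider a smooth strongly convex cost and linearly independent linear constraints. We prove that every trajectory ends within $O(\delta)$ of the optimum if $h\|H\|<2/(2\tau+1)$, where $H$ bounds the curvature of the dual function. The constant is sharp, already for one quadratic buyer. The factor in $O(\delta)$ is polynomial in the problem parameters for sufficiently small $h$, and at most doubly exponential in the dimension in general. Doubly exponential chattering does occur at every fixed admissible step, for a separable quadratic cost with a small nonseparable perturbation.

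## I. Introduction

Prices are a standard means of dividing limited resources among buyers with private utilities. Buyers respond to prices, and the supplier corrects the prices according to excess demand. When the responses are quantitative, this loop is dual ascent or primal-dual gradient dynamics (PDGD), whose stability is well understood [1]–[3].

Miyaoka, Urata, and Inoue [4] introduced Sign PDGD for human buyers, who only say whether they want more or less. They proved convergence in continuous time for separable quadratic costs, assuming a bound on the price velocity along the trajectory. They left open the discrete-time behavior, the size of the chattering, and the weakening of that assumption.

Sampled sign feedback has a long history in sliding mode control. Known results describe quasi-sliding bands [5], periodic orbits of single-input systems [6], the accuracy of second-order sliding [7], and chattering-free implicit schemes [8]. In resource allocation, [9] studies dual decomposition with limited communication, and [10] bounds the residual error of a single-bit Laplacian scheme.

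However, these results do not cover Sign PDGD, in which many relays are coupled through price integrators and prices can outrun the buyers by any factor. A buyer far from its target dissipates energy only at a bounded rate. Chattering buyers can inject energy at a rate of the same order. Discretization is therefore not a small perturbation, even far from the optimum.

In this paper, we analyze the discrete-time dynamics for smooth strongly convex costs and linearly independent linear constraints, with no assumption on the trajectory.

- **Step-size limit.** If $h\|H\|<2/(2\tau+1)$, the ultimate error is $O(\delta)$ from every initial state (Theorem 2). Just above this limit, one quadratic buyer has cycles of arbitrarily large amplitude (Theorem 3).
- **Small steps.** If $h$ is below an inverse polynomial in the problem parameters, the error is at most a polynomial multiple of $\delta$ (Theorem 1).
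- **Fixed steps.** Below the limit, the multiple is at most doubly exponential in the dimension $N$. It can reach $2^{2^N}$ for a separable quadratic cost with a small perturbation in seven variables (Theorem 4).

The key to the upper bound is an induction on the number of relays that still switch. The lower bound passes the energy of chattering along a chain of oscillators, squaring the amplitude at each link.

Our energy function combines the usual one for relay oscillators [11] with the squared price velocity used in [3]. Its averaged version follows the multiplier idea of [12]. Gaining energy through well-timed reversals is the mechanism of Fermi–Ulam acceleration [13]. To our knowledge, the step-size limit and the doubly exponential chattering are new.

## II. Discrete-Time Sign PDGD

### A. Problem Setting

Let $x\in\mathbb R^N$ collect the amounts, and let $A\in\mathbb R^{M\times N}$. The coordination problem is

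$$\min_x f(x)\quad\text{s.t.}\quad (Ax-b)_j=0\ \ (j\le M_e),\qquad (Ax-b)_j\le0\ \ (j>M_e).\tag{1}$$

The prices $z$ lie in $Z=\mathbb R^{M_e}\times\mathbb R_+^{M-M_e}$, and the Lagrangian is $L(x,z)=f(x)+z^\top(Ax-b)$.

**Assumption 1.** The gradient $\nabla f$ is $\Lambda$-Lipschitz, and for some symmetric $F\succ0$,

$$(\nabla f(x)-\nabla f(y))^\top(x-y)\ge(x-y)^\top F(x-y)\quad\text{for all }x,y.$$

Moreover, $H:=AF^{-1}A^\top\succ0$.

Thus $A$ has full row rank, and (1) has a unique primal-dual solution $(x^*,z^*)$. The analysis in [4] concerns quadratic $f$ with diagonal Hessian $F$.

### B. Coordination in Rounds

Fix $\delta>0$, $h>0$, and an integer $\tau\ge0$. The dynamics are

$$\begin{aligned}x^{k+1}&=x^k+\delta v^k,\qquad v^k\in-\operatorname{Sgn}(s^k),\qquad s^k:=\nabla f(x^k)+A^\top z^k,\\ z^{k+1}&=\Pi_Z\big(z^k+h(Ax^{k+1-\tau}-b)\big).\end{aligned}\tag{2}$$

Here $\Pi_Z$ is the Euclidean projection, and $\operatorname{Sgn}$ is the elementwise sign with $\operatorname{Sgn}(0)=[-1,1]$. The initial state and history are arbitrary.

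**Remark 1.** The explicit Euler scheme for Sign PDGD with gain $\eta_x$ is the case $\tau=1$, $h=\Delta t$, $\delta=\eta_x\Delta t$. For $\tau=0$, the buyers and the supplier move alternately.

We define the *chattering factor* by

$$\chi:=\sup\ \limsup_{k\to\infty}\frac{\|x^k-x^*\|+\|z^k-z^*\|}{\delta},$$

where the supremum is over all $\delta>0$ and all trajectories.

## III. Theoretical Analysis

### A. Setting and Notation

In Subsections A–C, Assumption 1 holds and

$$\varepsilon:=1-(\tau+\tfrac12)h\|H\|>0.\tag{3}$$

Let $F_{\min}=\lambda_{\min}(F)$. Let $K\ge2$ bound $N$, $\tau$, $\Lambda$, $1/F_{\min}$, $\|A\|$, $1/\varepsilon$, and the reciprocals of the nonzero singular values of all submatrices of $A$.

The letter $C$ denotes a quantity bounded by a fixed power of $K$, and $O(t)$ has norm at most $Ct$. These constants do not depend on $\delta$, the trajectory, or the window lengths chosen below. By (3), $h\le C$. We do not yet assume $1/h\le C$.

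Dividing $x,z,b$ by $\delta$ and replacing $f$ by $f(\delta\,\cdot)/\delta^2$ preserves $K$, so we take $\delta=1$. We discard the first $\tau+1$ rounds, so that the history also has steps of size at most one in each coordinate. For $i\ge1$, let

$$r^k=Ax^k-b,\qquad q^k=\frac{z^{k+1}-z^k}{h},\qquad p_i^k=q^k+A(x^{k+i}-x^{k+1-\tau}).$$

The vector $p_i^k$ predicts the price velocity from later amounts. We have

$$s^{k+1}-s^k=hA^\top q^k+O(1).\tag{4}$$

Since $\|s^l\|_1=-(v^l)^\top s^l$ and $\|v^l\|_\infty\le1$, we also have, for all $k,l$,

$$\|s^l\|_1-\|s^k\|_1\le-(v^l)^\top(s^l-s^k).\tag{5}$$

**Lemma 1 (Price Velocity).**

(a) $\|q^{k+1}\|\le\|q^k\|+C$.

(b) $\frac12\|p_i^{k+1}\|^2-\frac12\|p_i^k\|^2\le(q^k)^\top Av^{k+i}+Ci^2$.

(c) Any $T$ consecutive rounds split into at most $2M+1$ intervals, on each of which $q$ varies by at most $CT$.

(d) $\|x^k-x^*\|+\|z^k-z^*\|\le C(1+\|s^k\|+\|q^k\|)$.

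*Proof.* The projection acts on each entry as a nondecreasing 1-Lipschitz map. Hence $q^{k+1}=\Theta\tilde q$, where $\tilde q=q^k+Av^{k+1-\tau}$ and $\Theta$ is diagonal with entries in $[0,1]$. This gives (a).

Put $e=A(x^{k+1+i}-x^{k+2-\tau})=O(i)$. Convexity in each entry gives

$$\|p_i^{k+1}\|^2=\|\Theta\tilde q+e\|^2\le\|\tilde q+e\|^2+\|e\|^2.$$

Now $\tilde q+e=p_i^k+Av^{k+i}$ and $p_i^k=q^k+O(i)$, which gives (b).

For (c), an equality row has $q_j^k=r_j^{k+1-\tau}$. An inequality row has $q_j^k=\max\{r_j^{k+1-\tau},-z_j^k/h\}$, so $|q_j^k|\le|r_j^{k+1-\tau}|$. If this residual does not keep a strict sign, then $q_j=O(T)$. If it stays positive, $q_j$ equals it. If it stays negative, $q_j$ first equals it, then takes at most one intermediate value, and then is zero. Two cuts per row suffice.

For (d), put $\tilde x=x^k-x^*$, $\tilde z=z^{k+1}-z^*$, and $E=1+\|s^k\|+\|q^k\|$. The vectors $r^{k+1-\tau}-q^k$ and $Ax^*-b$ are normal to $Z$ at $z^{k+1}$ and $z^*$. Monotonicity of the normal cone gives $\tilde z^\top A\tilde x\ge-CE\|\tilde z\|$. Also,

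$$\nabla f(x^k)-\nabla f(x^*)+A^\top\tilde z=O(E).$$

Thus $\|\tilde z\|\le C(\|\tilde x\|+E)$ and $F_{\min}\|\tilde x\|^2\le CE(\|\tilde x\|+\|\tilde z\|)$, which give (d). ∎

### B. Small Price Steps

For small $h$, chattering can be averaged over a window. For an integer $T\ge2$, define

$$U^k=\sum_{0\le l<j<T}\Big(\|s^{k+l}\|_1+\frac h2\|p_{j-l}^{k+l}\|^2\Big).$$

**Lemma 2 (Averaged Dissipation).** If $h\le T^{-3}$, then

$$U^{k+1}-U^k\le-\tfrac12F_{\min}\|x^{k+T}-x^k\|^2+CT.$$

*Proof.* The first terms change by $\sum_{j<T}(\|s^{k+j}\|_1-\|s^k\|_1)$. By Lemma 1(b), the second terms change by at most $\sum_{j<T}(z^{k+j}-z^k)^\top Av^{k+j}+ChT^4$. By (5), the prices cancel and

$$U^{k+1}-U^k\le-\sum_{j<T}(v^{k+j})^\top\big(\nabla f(x^{k+j})-\nabla f(x^k)\big)+CT.$$

Smoothness gives $\nabla f(x^l)^\top v^l\ge f(x^{l+1})-f(x^l)-C$. The sum is therefore at least

$$f(x^{k+T})-f(x^k)-\nabla f(x^k)^\top(x^{k+T}-x^k)-CT,$$

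and strong convexity completes the proof. ∎

**Theorem 1 (Polynomial Chattering).** There is an absolute constant $c_0$ such that, under Assumption 1 and (3), $h\le K^{-c_0}$ implies $\chi\le K^{c_0}$.

*Proof.* Let $T$ be a sufficiently large fixed power of $\lceil K\rceil$, and let $h\le T^{-3}$.

*Step 1: Prices eventually move slowly.* Consider a block of $T^2$ rounds over which $U$ does not drop by at least one. Lemma 2 gives $\sum_k\|x^{k+T}-x^k\|^2\le CT^3$ over the block. Some residue class of $k$ modulo $T$ contributes at most $CT^2$.

By Lemma 1(c), the block contains an interval $J$ of at least $T^2/(2M+1)$ rounds on which $hq$ varies by $O(1/T)$. All but $C$ of the windows $[k,k+T]\subset J$ in the chosen class satisfy $\|x^{k+T}-x^k\|<T$. Choose two disjoint such windows, starting at $\alpha$ and $\beta$, with $\beta-\alpha\ge T^2/C$.

No $s_i$ keeps a strict sign in either window, so no $s_i$ is strictly monotone on $J$. By (4), the increments of $s$ on $J$ are $O(1)$. Hence $s=O(T)$ in both windows.

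The Cauchy–Schwarz inequality along the residue class gives $x^\beta-x^\alpha=O(T^{3/2})$. It follows that $A^\top(z^\beta-z^\alpha)=O(T^{3/2})$, and then $hq^\alpha=O(T^{-1/2})$. Thus $U^\alpha\le CT/h$.

Within a block, $U$ rises by at most $CT^3\le CT/h$. Every block therefore lowers $U$ by one or ends with $U\le CT/h$. Since $U\ge0$, eventually $U^k\le CT/h$ for all $k$. Applying Lemma 1(a) to the smallest summand of $U^k$ gives, for all large $k$,

$$\|z^{k+1}-z^k\|\le CT^{-1/2}.\tag{6}$$

*Step 2: Amounts track demand.* Let $\xi(z)=\arg\min_xL(x,z)$ and $W^k=L(x^k,z^k)-L(\xi(z^k),z^k)$. Then

$$\|s^k\|^2/C\le W^k\le C\|s^k\|^2,\qquad\|x^k-\xi(z^k)\|\le C\|s^k\|.$$

The gradient of the gap $W$ with respect to $z$ is $A(x-\xi(z))$. Smoothness and (6) give

$$W^{k+1}\le W^k-\|s^k\|_1+C+CT^{-1/2}\|s^k\|\le W^k-\tfrac12\|s^k\|_1+C.$$

Eventually $W^k\le C$, and so $x^{k+1-\tau}=\xi(z^k)+O(1)$.

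The price update is now projected dual ascent with gradient error $O(1)$. The dual function is $C^{-1}$-strongly concave and has a $C$-Lipschitz gradient. Therefore

$$\|z^{k+1}-z^*\|\le(1-h/C)\|z^k-z^*\|+Ch.$$

Both $z^k-z^*$ and $x^k-x^*$ are eventually $O(1)$. ∎

### C. Price Steps up to the Limit

By Theorem 1, we may now assume $1/h\le C$. Define the energy

$$V^k=\|s^k\|_1+\frac h2\|p_1^k\|^2.$$

Equations (4), (5) and Lemma 1(b) give

$$V^{k+1}\le V^k+C.\tag{7}$$

An *element* is a coordinate of $x$ or an inequality row, so there are at most $2N$ elements. A coordinate $i$ is *frozen* on an interval if $s_i$ keeps a strict sign there. An inequality row $j$ is *frozen* if $z_j$ stays positive or stays zero. Put $\nu=\varepsilon F_{\min}$ and $\nu_m=\nu(1-m/(4N))$.

The following lemma shows that one frozen coordinate forces dissipation, whatever the other elements do.

**Lemma 3 (Dissipation with a Frozen Coordinate).** For $0\le m<2N$, there is $D_m\in[1,C^{2^m}]$ with the following property. Suppose that on $I=[k_0,k_1]$ some coordinate is frozen and at most $m$ elements are not frozen. Then

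$$V^{k_1}-V^{k_0}\le-\nu_m(k_1-k_0)+D_m.$$

*Proof.* We use induction on $m$. Let $S$ be the set of elements not frozen on $I$, and let $\ell\ge\tau+2$ be an integer chosen below.

A *long run* is a subinterval of $I$ with at least $\ell$ rounds on which some element of $S$ is frozen. A round $k\in I':=[k_0+2\ell,k_1-2\ell]$ is *calm* if neither $k$ nor $k+1$ lies in a long run.

*Step 1: Bounds at a calm round.* We claim that at a calm round $k$, all rows $j\in S$ and coordinates $i\in S$ satisfy

$$q_j^k=O(\ell),\quad z_j^k=O(\ell^2),\quad(A^\top q^k)_i=O(\ell),\quad s_i^k=O(\ell^2).\tag{8}$$

A row $j\in S$ is frozen on neither $[k-\ell,k]$ nor $[k,k+\ell]$. Its price therefore both reaches zero and leaves zero within $\ell$ rounds of $k$. Its residual changes sign, so $q_j=O(\ell)$ on the window $[k-\ell,k+\ell+1]$, and $z_j^k=O(\ell^2)$.

For every other row, $q_j$ is zero throughout the window or equals the delayed residual throughout. By (4), all increments of $s$ in the window equal $hA^\top q^k+O(\ell)$.

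If a coordinate $i\in S$ violated the third bound, $s_i$ would be strictly monotone in the window. Then $[k-\ell,k]$ or $[k+1,k+\ell+1]$ would be a long run, a contradiction. The increments of $s_i$ are thus $O(\ell)$. The fourth bound follows because $i$ is not frozen on $[k,k+\ell]$.

*Step 2: Energy between any two calm rounds.* Let $\alpha<\beta$ be calm. Put $T=\beta-\alpha$ and $v=(x^\beta-x^\alpha)/T$.

Let $E$ consist of the equality rows and the rows whose price is positive throughout $I$. Let $A_{ES}$ be the submatrix of $A_E$ formed by the columns in $S$. Let $P$ and $P^\perp$ be the orthogonal projections onto $\ker A_{ES}^\top$ and $\operatorname{range}A_{ES}$, respectively.

Frozen coordinates move at constant velocity. Hence, for every $k\in I$,

$$Pr_E^{k+1}-Pr_E^k=w:=PA_Ev.\tag{9}$$

At calm rounds, (8) gives $A_{ES}^\top r_E^k=O(\ell)$, and so $P^\perp r_E^k=O(\ell)$. It follows that $P^\perp A_Ev=O(\min\{1,\ell/T\})$. By changing only the coordinates in $S$, we obtain $\bar v$ with

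$$A_E\bar v=w,\qquad\bar v-v=O(\min\{1,\ell/T\}).$$

On frozen coordinates, $|s_i^k|=-\bar v_is_i^k$. The $E$-part of $p_1^k$ is $r_E^{k+1}$. Therefore (8) gives, for $k\in\{\alpha,\beta\}$,

$$V^k=-\bar v^\top\nabla f(x^k)-w^\top z_E^k+\frac h2\|Pr_E^{k+1}\|^2+O(\ell^2).$$

From $\alpha$ to $\beta$, the first term changes by at most $-Tv^\top Fv+C\ell$. By (9), each intermediate round, calm or not, changes the next two terms by exactly

$$hw^\top P\big(r_E^{k+1}-r_E^{k+1-\tau}\big)+\frac h2\|w\|^2=(\tau+\tfrac12)h\|w\|^2.$$

We have $\|w\|^2\le\|Av\|^2\le\|H\|\,v^\top Fv$. Also $\|v\|\ge1$, because some coordinate is frozen. By (3),

$$V^\beta-V^\alpha\le-\nu(\beta-\alpha)+C\ell^2.\tag{10}$$

If $m=0$, every round of $I'$ is calm. Then (7) and (10), with $\ell=\tau+2$, prove the lemma.

*Step 3: Intervals without calm rounds.* Let $m\ge1$, and let $J\subset I'$ be such an interval. The maximal long runs of each element are disjoint. Cutting $J$ at their endpoints gives at most $C(|J|/\ell+1)$ pieces. Each piece is a single round or lies in a long run, where one more element is frozen.

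Apply the induction hypothesis on the pieces and (7) between them. The change of $V$ over $J$ is at most

$$-\nu_{m-1}|J|+CD_{m-1}(|J|/\ell+1).$$

Choosing $\ell\le CD_{m-1}$ large enough bounds this by $-\nu_m|J|+C\ell$.

Finally, apply (10) once, between the first and last calm rounds, if any exist. Apply Step 3 to the at most two remaining parts of $I'$, and (7) to the $O(\ell)$ leftover rounds. This proves the claim with $D_m\le C\ell^2\le CD_{m-1}^2$. Iterating this recursion gives the stated bound. ∎

**Theorem 2 (Step-Size Limit).** Under Assumption 1, if

$$h\|H\|<\frac{2}{2\tau+1},$$

then $\chi\le K^{c\,4^N}$ for an absolute constant $c$.

*Proof.* Put $D=D_{2N-1}$. On any interval with a frozen coordinate, $V$ changes by at most $D$ minus $\nu/2$ times the length.

Split a block of $T$ rounds as in Lemma 1(c). Suppose that on some piece no $s_i$ is strictly monotone or keeps a strict sign. Then (4) gives $A^\top q=O(T)$ and $s=O(T^2)$ there. Since $A$ has full row rank, $V=O(T^2)$ there. By (7), the same holds at the end of the block.

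Otherwise, each piece splits into at most three intervals that are single rounds or have a frozen coordinate. Then $V$ drops by at least $\nu T/2-CD$ over the block. We choose $T\le CD$ large enough that this is at least one.

Every block thus lowers $V$ by one or ends with $V\le CD^2$. By (7), eventually $V^k\le CD^2$ for all $k$. Lemma 1(d) completes the proof. ∎

**Remark 2.** The bound does not deteriorate as $h\to0$. For a fixed problem, the Euler scheme therefore has ultimate error $O(\eta_x\Delta t)$. This is uniform over all gains and all $\Delta t$ up to any fixed fraction, less than one, of $2/(3\|H\|)$.

### D. Sharpness of the Limit

**Theorem 3 (Arbitrarily Large Cycles).** Let $f(x)=x^2/2$ with the constraint $x=0$, so that $H=1$. Suppose that

$$(\tau-\tfrac12)h<1<(\tau+\tfrac12)h.$$

For every sufficiently large integer $X$, (2) has a periodic trajectory of amplitude $X\delta$ on which $s^k\ne0$. In particular, $\chi=\infty$.

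*Proof.* Take $\delta=1$. Let $x^k=X-k$ for $0\le k\le2X$, and extend by $x^{k+2X}=-x^k$. For $X\ge\tau$,

$$\sum_{k=0}^{2X-1}x^{k+1-\tau}=(2\tau-1)X-\tau(\tau-1).$$

Let $z^0$ be $-h/2$ times this sum. The price update then gives $z^{k+2X}=-z^k$. Up to terms independent of $X$,

$$s^0=\big(1-(\tau-\tfrac12)h\big)X,\qquad s^{2X-1}=\big((\tau+\tfrac12)h-1\big)X.$$

Both are positive for large $X$. In between, the increments $-1+hx^{k+1-\tau}$ change sign only from positive to negative. Hence $s^k>0$ on $[0,2X-1]$, as (2) requires. The other half of the cycle is symmetric. ∎

### E. Doubly Exponential Chattering

We now show that the repeated squaring in Lemma 3 reflects the dynamics. In this subsection $\delta=1$, and $O(\cdot)$ hides constants depending only on $h$ and $\tau$, unless stated otherwise.

Fix an even integer $T$. A sequence is *antiperiodic* if a shift by $T$ reverses its sign. A *wave* is an antiperiodic scalar sequence $x$ with $v^k:=x^{k+1}-x^k=\pm1$. Its *turning rounds* are its local extrema.

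Given waves $x,x'$ and constants $\gamma\in[0,\frac12]$ and $\varphi\in[0,2/h]$, define

$$u=x-\gamma x',\qquad y^{k+1}=y^k+u^{k+1-\tau},\qquad w=y+\varphi x,\tag{11}$$

where $y$ is the unique antiperiodic solution. The following lemma steers a fast oscillator to prescribed values at the turning rounds of a slow one.

**Lemma 4 (Steering).** There are integers $C_0,a_0$, depending only on $h$ and $\tau$, such that the following holds for every integer $a\ge a_0$. Let the turning rounds of $x'$ be at least $200a^2$ apart. At these rounds, prescribe antiperiodic targets $t^k$ with $|t^k|\le a^2$. Then there is a wave $x$ with these properties.

1. Its turning rounds are at least $2a$ apart, and $|w^k|\le C_0a$ at each of them. At all rounds, $|u^k|\le5a$, $|w^{k+1}-w^k|\le5a$, and $|w^k|\le17a^2$.
2. Within $a/2$ rounds of a maximum of $x$, $w^{k+1}-w^k\ge a$. Within $a/2$ rounds of a minimum, $w^{k+1}-w^k\le-a$.
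3. At all other rounds, $-v^kw^k\ge a^2/4$.
4. At the turning rounds of $x'$, $|w^k-t^k|\le C_0a$.

Properties 1–3 also hold if $x'=0$, $T=6a$, and $x$ is the triangular wave between $-3a$ and $3a$.

*Proof. Step 1: A continuous reference.* Interpolate $x'$ linearly and consider

$$\dot{\bar w}=\bar u,\qquad\dot{\bar u}=\bar v-\gamma\dot x',\qquad\bar v\in\{-1,1\}.$$

Prescribe $(\bar w,\bar u)=(t^k,3a)$ at maxima of $x'$ and $(t^k,-3a)$ at minima. Between consecutive turning rounds, the two possible accelerations are constants $-g_-$ and $g_+$, with $g_\pm\in[\frac12,\frac32]$ and $g_-+g_+=2$. Put $\omega=2/g_-+2/g_+\in[4,\frac{16}3]$.

Follow the law $\bar v=-\operatorname{sgn}\bar w$ forward from the initial state and backward from the final state, each time to an upward crossing of $\bar w=0$. Each part takes less than $22a$ time units, and its crossing speeds lie in $[3a,4a]$. A time $\mathcal T\ge200a^2-44a$ remains.

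One cycle connects $(0,\rho)$ to $(0,\rho')$ as follows. Use $\bar v=-1$ until

$$\bar u=-\sqrt{(g_+\rho^2+g_-\rho'^2)/2},$$

at which point $\bar w=(\rho^2-\rho'^2)/4$. Then use $\bar v=1$ until $\bar u=\rho'$. The duration is continuous in $(\rho,\rho')$ and lies between $\omega\rho$ and $\omega\rho'$.

Let $m=\lfloor\mathcal T/(3\omega a)\rfloor\ge10a$. Consider speeds $\rho_0,\dots,\rho_m\in[2a,4a]$ with the required endpoints and $|\rho_{i+1}-\rho_i|\le1$. These sequences form a convex set. One of them stays at $2a$ for all but $4a$ cycles, and takes time at most $\omega(2am+8a^2)\le\mathcal T$. Another stays at $4a$ for all but $4a$ cycles, and takes at least $\omega(4am-8a^2)\ge\mathcal T$. By continuity, some sequence takes exactly $\mathcal T$.

Do this over one half-period and extend antiperiodically. The function $\bar x=\bar u+\gamma x'$ has slope $\pm1$. At its corners, $|\bar w|\le2a$ and $2a\le|\bar u|\le4a$, with $\bar u>0$ at maxima and $\bar u<0$ at minima. Consecutive corners are between $8a/3$ and $16a$ apart.

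*Step 2: Moving the corners to integer times.* Put $d=\lceil2/h\rceil+2\tau+4$. The $i$-th segment of $\bar x$ starts at a time $\bar k_i$ and lies on a line $\pm k+\bar c_i$. Shift this line vertically by $e_i$, where $d\le|e_i|\le d+2$ and $\bar c_i+e_i$ is an even integer. Either sign of $e_i$ is available.

Choose the shifts of the $n_s$ segments in a half-period, and extend antiperiodically. Since $T$ is even, all consecutive lines meet at integer times. They define a wave $x$. The corner times move by at most $d+2$, and $|x-\bar x|\le d+2$.

Let $\iota^k$ be the increment of $w-\bar w$ in round $k$. By (11),

$$|\iota^k-(x^k-\bar x(k))|\le\varphi+\tfrac32(\tau+1)+\tfrac34\le d-1.$$

Put $l_i=\lfloor\bar k_i\rfloor-d-3$. On $[l_i,l_{i+1})$, all but $2d+7$ of the $\iota^k$ have the sign of $e_i$ and modulus at least one. All have modulus at most $2d+1$. For large $a$, their sum has the sign of $e_i$ and is $O(a)$.

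Choose either sign for $e_1$. For $i=2,\dots,n_s$, the sum of $\iota^k$ over $[l_2,l_i)$ depends only on earlier choices. Give $e_i$ the opposite sign. Then all partial sums over the $T$ rounds starting at $l_2$ are $O(a)$. Antiperiodicity gives $w-\bar w=O(a)$.

Properties 1 and 4 follow, because $|\bar u|\le4a$ and $|\bar w|\le16a^2+2a$. Within $a/2$ rounds of a turning round, $|\bar u|\ge5a/4-O(1)$, which gives Property 2. On each segment, $-\bar v\bar w$ is concave and is at least $7a^2/12-2a$ at distance $a/3$ from either end. This gives Property 3.

For the triangular wave, take $\bar x=x$ and let $\bar w$ vanish at the corners. Then $\iota^k=O(1)$ and $T=6a$, so the same estimates apply. ∎

**Theorem 4 (Doubly Exponential Chattering).** Fix $\tau\ge0$, $h>0$, and $\zeta\in(0,\frac12]$. There is a constant $c_1$ such that, for every $N\ge7$, some equality-constrained problem with a $C^\infty$ cost has these properties.

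1. $(1-\zeta)D\preceq\nabla^2f\preceq(1+\zeta)D$, where $D$ is diagonal with integer diagonal entries in $[1,c_1^N]$. The function $f(x)-\frac12x^\top Dx$ depends on only seven coordinates.
2. The singular values of $AD^{-1/2}$ lie in $[1-\zeta,1+\zeta]$.
3. For $\delta=1$, (2) has a periodic trajectory on which no $s_i^k$ vanishes and $\max_k\|x^k-x^*\|\ge2^{2^N}$.

*Proof. Step 1: The chain.* Put $n=N-4$ and $G=100(C_0+5)$. Choose an integer $B\ge G/\zeta$, and set $\gamma=G/B^2$ and $m_j=B^{2(n-j)}$. The variables are $x_1,\dots,x_n$ and $e=(e_1,\dots,e_4)$. The constraints are

$$\sqrt{m_j}\,u_j=0,\qquad u_j=x_j-\gamma x_{j+1}\quad(1\le j\le n),\qquad x_{n+1}:=0.$$

With $m_0$, $\Gamma$, and $\psi$ chosen below, the cost is

$$f=\frac12\sum_{j=1}^nm_jx_j^2+\frac{m_0}2\|e\|^2+hm_1\Gamma(e_1+e_2)u_1+\psi(e,x_n).\tag{12}$$

Let $D$ be the Hessian of the first two terms. The nonzero entries of $AD^{-1/2}$ are $1$ on the diagonal and $-G/B$ just above it. This gives Property 2.

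Write $z_j=h\sqrt{m_j}\,y_j$. The price update becomes $y_j^{k+1}=y_j^k+u_j^{k+1-\tau}$. Define

$$\varphi_1=1/h,\qquad\varphi_j=1/h+G\gamma\varphi_{j-1}\le2/h,\qquad w_j=y_j+\varphi_jx_j.$$

Our $\psi$ will satisfy $\partial\psi/\partial x_n=0$ on the trajectory. There, the normalized signals $\sigma_j=s_j/(hm_j)$ are

$$\begin{aligned}\sigma_1&=w_1+\Gamma(e_1+e_2),\\ \sigma_j&=w_j-Gw_{j-1}+G\varphi_{j-1}u_{j-1}-\mathbf 1_{j=2}\,G\Gamma(e_1+e_2)\qquad(j\ge2).\end{aligned}\tag{13}$$

*Step 2: The trajectory.* Take an integer $a_1\ge\max\{a_0,2^{32}\}$, large in terms of $h$ and $\tau$. Put

$$a_j=100a_{j-1}^2,\qquad T=6a_n,\qquad\Gamma=2C_0a_1.$$

Let $x_n$ be the triangular wave between $\pm3a_n$. For $j=n,\dots,2$, obtain $x_{j-1}$ from Lemma 4 with $x'=x_j$, $a=a_{j-1}$, $\varphi=\varphi_{j-1}$, and targets

$$t^k=\frac{w_j^{k-1}+w_j^k}{2G}.$$

The lemma applies because $2a_j=200a_{j-1}^2$ and $|t^k|\le(C_0+5)a_j/G=a_{j-1}^2$.

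Let $e_1,e_3$ vanish in even rounds and $e_2,e_4$ in odd rounds. Determine their other values by

$$e_1^k+e_2^k=-v_1^k,\qquad e_3^k+e_4^k=v_n^k.$$

Every coordinate now moves by $\pm1$ in each round, and the prices obey (2). It remains to check the signs of the signals.

*Step 3: Signs in the chain.* For $j\ge2$, (13) gives $\sigma_j=w_j-Gw_{j-1}+O(a_{j-1})$. At a maximum $k$ of $x_j$, the choice of targets yields

$$\sigma_j^{k-1}\le-a_j/2+O(a_{j-1})<0,\qquad\sigma_j^k\ge a_j/2-O(a_{j-1})>0.$$

Within $a_j/2$ rounds of $k$, the increments of $\sigma_j$ are at least $a_j-O(a_{j-1})>0$. The signs are therefore correct there, and minima are symmetric. At all other rounds,

$$-v_j^k\sigma_j^k\ge a_j^2/4-O(a_{j-1}^2)>0.$$

For $j=1$, Properties 1–3 of Lemma 4 give $-v_1^kw_1^k\ge-C_0a_1$ at every round. Hence $-v_1^k\sigma_1^k\ge\Gamma-C_0a_1>0$.

*Step 4: Signs of the four remaining coordinates.* The pair $(x_n^k,v_n^k)$ determines $k$ modulo $2T$. Thus the points $(e^k,x_n^k)\in\mathbb Z^5$ are distinct within a period.

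Put $R=5hm_1\Gamma a_1$. Fix a smooth function $\vartheta$ on $\mathbb R^5$ that equals one near the origin and is supported in the ball of radius $1/3$. Define

$$\psi(e,x_n)=-2R\sum_{k=0}^{2T-1}\vartheta\big(\sqrt{m_0}(e-e^k),\,x_n-x_n^k\big)\,(e^{k+1}-e^k)^\top(e-e^k).$$

For $m_0\ge1$, the summands have disjoint supports. On the trajectory, $\partial\psi/\partial x_n=0$ and $\nabla_e\psi=-2R(e^{k+1}-e^k)$.

The cross term in (12) contributes at most $R$ in modulus to each $\partial f/\partial e_i$. The term $m_0e_i^k$ is zero or has the sign opposite to $e_i^{k+1}-e_i^k$. All four signs are therefore correct and strict.

After scaling the variables by $D^{1/2}$, the last two terms of (12) have Hessian $O(R/\sqrt{m_0})$. An integer $m_0$ of order $R^2/\zeta^2$ gives Property 1. Finally, $x_n$ takes both values $\pm3a_n$, and $a_n\ge a_1^{2^{n-1}}\ge2^{2^N}$. This gives Property 3. ∎

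**Remark 3.** With $F=(1-\zeta)D$, these problems have $\|H\|\le(1+\zeta)^2/(1-\zeta)$. For any fixed $h<2/(2\tau+1)$, a small $\zeta$ ensures (3).

The matrix $A$ becomes integral after multiplication by $B$, and the nonzero singular values of an integer matrix have product at least one. Hence $\log K$ is at most a constant times $N^2$. Among problems of this size, Theorems 2 and 4 show that the worst chattering factor is $2^{2^{\Theta(N)}}$.

Large chattering does not require unequal curvatures.

**Corollary 1 (Well-Conditioned Problems).** Fix $\tau,h,\zeta$ as in Theorem 4. There are $\alpha>0$ and problems of arbitrarily large dimension $N'$ with $\chi\ge2^{(N')^\alpha}$, in which all eigenvalues of $\nabla^2f$ and all singular values of $A$ lie in $[1-\zeta,1+\zeta]$.

*Proof.* Write the cost of Theorem 4 as $\frac12x^\top Dx+\Psi(x)$. Replace coordinate $i$ by $D_{ii}$ copies, and let $Q$ average the copies. Use the cost $\frac12\|x\|^2+\Psi(Qx)$ and the constraint matrix $AQ$.

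The matrix $D^{1/2}Q$ has orthonormal rows, which gives the spectral bounds. When the copies agree, each has signal $s_i/D_{ii}$, so the periodic trajectory persists. Finally, $N'\le Nc_1^N$. ∎

## IV. Numerical Example

The values in this section are obtained by exact calculation.

### A. A Shared Resource

The example in [4] has one resource and four buyers, with $F=\operatorname{diag}(0.5,0.6,1.0,1.5)$. Thus $H=16/3$. Theorem 2 applies to its Euler scheme for every $\Delta t<1/8$ and every gain. This includes $\eta_x=3$, for which the price velocity assumption of [4] fails.

### B. A Cycle above the Limit

Take the problem of Theorem 3 with $\tau=1$, $h=0.8$, and $\delta=1$. A buyer who responds exactly, with $x^{k+1}=-z^k$, yields $z^{k+1}=z^k-0.8z^{k-1}$. This recursion converges, since both characteristic roots have modulus $\sqrt{0.8}$.

A buyer who gives binary answers has a cycle of every integer amplitude $X\ge1$, with $s^0=0.6X$ and $s^{2X-1}=0.2(X+1)$. Table I shows half of the cycle for $X=3$.

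**Table I.** Half of a periodic trajectory

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $x^k$ | 3 | 2 | 1 | 0 | −1 | −2 | −3 |
| $z^k$ | −1.2 | 1.2 | 2.8 | 3.6 | 3.6 | 2.8 | 1.2 |
| $s^k$ | 1.8 | 3.2 | 3.8 | 3.6 | 2.6 | 0.8 | −1.8 |

## V. Conclusion

For smooth strongly convex costs and linearly independent linear constraints, discrete-time Sign PDGD ends within $O(\delta)$ of the optimum whenever $h\|H\|<2/(2\tau+1)$. No larger constant is valid for this class. The chattering factor is polynomial for sufficiently small price steps, but can be doubly exponential in the dimension at a fixed step.

Two questions remain. First, the cycles of Theorem 4 use a specially designed nonseparable term and special initial states. We do not know whether such chattering occurs for separable quadratic costs or from typical initial states. Second, the step-size limit is sharp over the problem class, and the exact limit of an individual problem may be larger.

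## References

[1] S. H. Low and D. E. Lapsley, "Optimization flow control, I: Basic algorithm and convergence," *IEEE/ACM Trans. Netw.*, 1999.

[2] D. P. Palomar and M. Chiang, "A tutorial on decomposition methods for network utility maximization," *IEEE J. Sel. Areas Commun.*, 2006.

[3] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, 2010.

[4] Y. Miyaoka, K. Urata, and M. Inoue, "Sign primal-dual gradient dynamics for supply-demand coordination under binary human feedback," arXiv:2611.20798, 2026.

[5] W. Gao, Y. Wang, and A. Homaifa, "Discrete-time variable structure control systems," *IEEE Trans. Ind. Electron.*, 1995.

[6] Z. Galias and X. Yu, "Euler's discretization of single input sliding-mode control systems," *IEEE Trans. Autom. Control*, 2007.

[7] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, 1993.

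[8] V. Acary and B. Brogliato, "Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems," *Syst. Control Lett.*, 2010.

[9] S. Magnússon, C. Enyioha, N. Li, C. Fischione, and V. Tarokh, "Communication complexity of dual decomposition methods for distributed resource allocation optimization," *IEEE J. Sel. Topics Signal Process.*, 2018.

[10] M. Doostmohammadian and S. Pequito, "Low-bit distributed constrained optimization with application to optimal scheduling and allocation," arXiv:2610.24431, 2026.

[11] Y. Orlov, "Finite time stability and robust control synthesis of uncertain switched systems," *SIAM J. Control Optim.*, 2005.

[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[13] S. M. Ulam, "On some statistical properties of dynamical systems," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.
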